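# The reliability ratio as the exponent of convergence in partially linear multivariate regression with normal measurement error and a normal mixture design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a partially linear model with a multivariate response in which the covariate of the nonparametric part carries a normal error of known covariance. Given the linear covariates, the true covariate is assumed to follow a normal location mixture with an arbitrary mixing law. Let $r$ be the smallest within-component reliability ratio. Under boundedness, moment and nonsingularity conditions, and with no smoothness of the nonparametric part, the minimax root mean squared error for the coefficient matrix has exact order $(n^r\log n)^{-1/2}$ in every dimension. A Hölder condition changes only the power of the logarithm. If $r>1/2$, our estimator is root-$n$ asymptotically normal at polynomial regression functions, under a moment condition. There are then confidence sets that are valid over the whole model and have root-$n$ diameter at those functions. If $r<1/2$, no such sets exist.

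Keywords: partially linear model, errors in variables, reliability ratio, normal mixture, minimax rate, honest confidence set, Engel curves

## 1. Introduction

Let $(Y_i,X_i,T_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,T)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^d$, where

$$Y=\beta^TX+g(T)+\varepsilon,\qquad E(\varepsilon\mid X,T)=0. \tag{1.1}$$

The $p\times m$ matrix $\beta$ and the function $g$ are unknown. Write $f$ for the density of $T$, and put $\gamma(t)=E(X\mid T=t)$ and $V=X-\gamma(T)$. Multiplying (1.1) by $f(T)V$ and taking expectations removes $g$:

$$E[f(T)VY^T]=B\beta,\qquad B=E[f(T)VV^T]. \tag{1.2}$$

When $T$ is observed and the functions are smooth, partialling out of this kind gives root-$n$ estimators (Robinson, 1988).

Suppose that only $W=T+U$ is available. For normal $U$, the optimal rates for $g$ over Hölder classes are logarithmic (Fan and Truong, 1993). Liang (2000), and Yalaz and Tez (2020) for a multivariate response, nevertheless state root-$n$ normality for Robinson's estimator with deconvolution fits evaluated at the $W_i$. We do not rely on those statements. Even with exact fits, evaluation at $W$ leaves the term $E[\{\gamma(T)-\gamma(W)\}\{g(T)-g(W)\}^T]$ in the normal equations, and this equals $\mathrm{Var}(U)$ when $\gamma(t)=g(t)=t$. In a partially linear additive model, Lee *et al.* (2018) obtain the root-$n$ rate for a limited range of error smoothness and slower rates outside it.

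In their Engel curve study, Yalaz and Tez (2020) calibrate a normal error by Fuller's (1987) reliability ratio, $\mathrm{Var}(T)/\mathrm{Var}(W)=0.85$. This number has no role in their theory. In linear models, and in the Hölder theory just mentioned, it affects only constants. We ask whether the reliability ratio can determine the rate at which $\beta$ is learned.

It does so under a familiar flexible model for the true covariate, the normal location mixture (Magder and Zeger, 1996; see Carroll *et al.*, 1999, for normal mixtures in measurement error problems). Let

$$T=\xi+Z,\qquad Z\sim N_d(0,\Gamma)\ \text{independent of }(X,\xi),\qquad U\sim N_d(0,\Omega). \tag{1.3}$$

The unobserved type $\xi$ may depend on $X$ in any way. The within-type reliability ratio is

$$r=\min_{u\neq0}\frac{u^T\Gamma u}{u^T(\Gamma+\Omega)u},$$

the smallest eigenvalue of the within-type version of Gleser's (1992) reliability matrix. Under (1.3) and the bounds in Section 3, we show that the minimax rate for $\beta$ with unrestricted $g$ is exactly $(n^r\log n)^{-1/2}$. We also show that $r=1/2$ separates the possibility of honest root-$n$ inference at polynomial $g$ from its impossibility.

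Polynomial rates are known for deconvolving very smooth densities (Pensky and Vidakovic, 1999; Butucea and Tsybakov, 2008). The closest work is that of Kim and Sen (2026), who estimate a univariate normal mixture density from normally contaminated data with the minimax leading exponent. Butucea and Taupin (2008) obtain rates for regression functions of known parametric form. Here $g$ is arbitrary, and we determine the rate for $\beta$, including its logarithmic factor, in every dimension.

Section 2 constructs the estimator and Section 3 states the results. Section 4 interprets them for Engel curves, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Construction of estimators

Let $\phi_\tau$ be the $N(0,\tau I)$ density and let $\hat h(s)=\int e^{is\cdot t}h(t)\,dt$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We take $\Gamma$ and $\Omega$ positive definite, so that $0<r<1$.

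Multiply $W$ by $(1-r)^{1/2}\Omega^{-1/2}$ and rotate. Then $\Omega=(1-r)I$, and $\Gamma$ is diagonal with smallest entry $\Gamma_{11}=r$. We use these coordinates throughout. The estimator is rotation invariant, so it requires only $\Omega$ and $r$.

Choose a smooth function $H$ on $\mathbb R$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, such that

$$\int x^je^{-rx}\{1-H(x)\}\,dx=\int x^je^{(1-r)x}H(x)\,dx=0,\qquad 0\le j\le d/2. \tag{2.1}$$

To obtain one, start from any smooth cutoff and add a nonnegative bump supported in $(-1,1)$ times a linear combination of the functions $x^je^{-rx}$ and $x^je^{(1-r)x}$. These functions are linearly independent, so (2.1) is a linear system with an invertible Gram matrix. Its solution is continuous in $r$.

Put $k=(\log n)^{1/2}$, the inverse bandwidth, and define the real even kernel $\Psi$ by

$$\hat\Psi(s)=H\!\left(\frac{\|s\|^2-k^2}{2}\right)e^{(1-r)\|s\|^2}.$$

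For a random vector $R$, let

$$S(R)=\frac1{n(n-1)}\sum_{i\ne j}\Psi(W_i-W_j)(X_i-X_j)R_i^T.$$

The sample version of (1.2) gives

$$\hat\beta=S(X)^{-1}S(Y), \tag{2.2}$$

with $\hat\beta=0$ if $S(X)$ is singular. Let $\tilde\beta$ be the projection of $\hat\beta$ onto the ball $\{\|\beta\|\le M\}$ of Assumption 3 below.

Estimator (2.2) is a pairwise difference estimator (Honoré and Powell, 2005). Its kernel removes the errors of both members of a pair, as in the quadratic functional estimator of Butucea (2007). The new ingredient is (2.1), which removes the dimension from the power of the logarithm.

For confidence sets when $r>1/2$, put $X^*=(1,X^T)^T$ and

$$\hat Q=\int w_n(s)\Big\|\frac1n\sum_{j=1}^nX_j^*Y_j^Te^{is\cdot W_j}\Big\|\,ds,\qquad w_n(s)=\min\big\{e^{(1-2r)\|s\|^2/2},\ n^{-1/2}e^{(1-r)\|s\|^2}\big\}.$$

This statistic estimates a bound on the error that $g$ causes in (2.2).

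## 3. Main results

**Assumption 1.** Model (1.1) holds and $(Y,X,W)$ is observed. The error $U\sim N_d(0,\Omega)$ is independent of all variables in (1.1) and of $\xi$.

**Assumption 2.** The design satisfies (1.3), with no restriction on the law of $(X,\xi)$ beyond Assumption 3.

**Assumption 3.** $\|X\|\le M$, $E\|Y\|^2\le M^2$, $\|\beta\|\le M$, and the eigenvalues of $B$ are at least $\kappa>0$.

**Assumption 4.** $\|g(t)-g(t')\|\le M\|t-t'\|^\theta$ for all $t,t'$, where $0<\theta\le1$.

**Assumption 5.** $\int e^{(1-r)\|s\|^2/2}\,\big\|E[X^*g(T)^Te^{is\cdot T}]\big\|\,ds<\infty$.

Let $\mathcal P_0$ be the set of laws satisfying Assumptions 1–3. In $\mathcal P_0$ the function $g$ need not be continuous or bounded. Let $\mathcal P_\theta$ be the subset satisfying Assumption 4.

The dimensions, $\Gamma$ and $\Omega$ are fixed. In all lower bounds we take $M$ sufficiently large and $\kappa$ sufficiently small, depending only on these. Write

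$$\mathcal R_n(\mathcal P)=\inf_{\check\beta}\sup_{P\in\mathcal P}\big(E_P\|\check\beta-\beta\|^2\big)^{1/2},$$

where the infimum is over all estimators.

**Theorem 1.** *For $0\le\theta\le1$ and all $d,p,m\ge1$,*

$$\mathcal R_n(\mathcal P_\theta)\asymp\rho_{n,\theta}:=n^{-r/2}(\log n)^{-(1+\theta)/2}.$$

*The estimator $\tilde\beta$, which does not depend on $\theta$, attains this rate.*

The exponent survives much stronger assumptions.

**Theorem 2.** *Fix $v>0$ and an integer $L$. Let $\mathcal P^*\subset\mathcal P_1$ consist of the laws for which:*

- *$\varepsilon\sim N_m(0,I)$ is independent of $(X,T)$;*
- *all partial derivatives of $g$ of orders $0,\dots,L$ are bounded by one;*
- *$E\|\xi\|^2\le v$.*

*Then $\mathcal R_n(\mathcal P^*)=n^{-r/2+o(1)}$.*

For $d=1$, Fuller's ratio lies between $r$ and $r+v$ throughout $\mathcal P^*$. For designs with little variation between types, the exponent of the mean squared error is therefore arbitrarily close to Fuller's ratio itself.

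**Theorem 3.**

*i. Let $r>1/2$. Assumption 5 holds if $g$ is a polynomial of degree $D$ and $E\|T\|^D<\infty$. At every law in $\mathcal P_0$ satisfying Assumption 5,*

$$n^{1/2}\,\mathrm{vec}(\hat\beta-\beta)\Rightarrow N_{pm}\big(0,\mathrm{Cov}\{\mathrm{vec}(B^{-1}\zeta)\}\big),$$

*where $\zeta$ is given in (A.9).*

*ii. Let $r>1/2$ and $0<\alpha<1$. For a constant $C_\alpha$ depending only on $\alpha,r,M,\kappa$ and the dimensions, the ball with centre $\hat\beta$ and radius*

$$C_\alpha\min\{\rho_{n,0},\ \hat Q+n^{-1/2}\}$$

*covers $\beta$ with probability at least $1-\alpha$, uniformly over $\mathcal P_0$, for all large $n$. Its radius is $O_p(n^{-1/2})$ under Assumption 5.*

*iii. For every $r$ there are a law $P_0\in\mathcal P_1$ with $g=0$ and a constant $C$ with the following property. If confidence sets $\mathcal C_n$ satisfy $\liminf_n\inf_{P\in\mathcal P_1}P(\beta\in\mathcal C_n)\ge1-\alpha$, then*

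$$\liminf_n P_0\big(\mathrm{diam}\,\mathcal C_n\ge n^{-r}e^{-C\sqrt{\log n}}\big)\ge1-2\alpha .$$

*Hence, for $r<1/2$ and $\alpha<1/2$, their diameter is not $O_p(n^{-1/2})$ under $P_0$.*

For point estimation, $r$ need not be known. Suppose that $r\in[r_0,\bar r]\subset(0,1)$. Let $\tilde\beta_j$ be computed with $r_j=r_0+j/\log n\le\bar r$ in place of $r$, and let $\ell_n\to\infty$ arbitrarily slowly. Following Lepski (1990), let $\hat\jmath$ be the largest $j$ such that $\|\tilde\beta_j-\tilde\beta_i\|\le2\ell_nn^{-r_i/2}$ for all $i\le j$.

**Corollary 1.** *Uniformly over $\mathcal P_0$, $P(\|\tilde\beta_{\hat\jmath}-\beta\|>5\ell_nn^{-r/2})\to0$.*

## 4. Applications to Engel curves

Let $Y$ be the vector of budget shares, $X$ the household characteristics and $T$ log income. We assume that the normal error is additive on the logarithmic scale. Model (1.3) then says that income is lognormal within each unobserved household type, with a common dispersion.

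Keep the overall reliability at $0.85$, and let $\pi$ be the fraction of $\mathrm{Var}(T)$ that lies within types. Then $r=0.85\pi/(0.85\pi+0.15)$.

Table 1: Exponent of the rate when the overall reliability is 0.85

| $\pi$ | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|
| $r$ | 0.36 | 0.59 | 0.74 | 0.84 |
| Exponent $r/2$ | 0.18 | 0.29 | 0.37 | 0.42 |

The condition $r>1/2$ holds exactly when $\pi>3/17$. In that case the demographic effects are estimated at rate $n^{-1/2}$ when the Engel curves are linear or quadratic in log income, the forms studied by Banks *et al.* (1997). The confidence set remains valid if the curves have neither form.

The estimator also respects adding up. Since $\Psi$ is even, $S(1)=0$. If the shares sum to one, every row of $\hat\beta$ therefore sums to zero.

## 5. Discussion

Under a normal mixture design, a normal error reduces the effective sample size for $\beta$ from $n$ to $n^r\log n$ when $g$ is unrestricted. The mixture assumption is a real restriction. The data supply no informative lower confidence bound for $\Gamma$ (see Kim and Sen, 2026), so Theorem 3(ii) must be used with an assumed lower bound for $r$. Its constant is not calibrated for small samples.

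Three cases remain open. Our lower bounds use mixing laws with polynomial tails, and we make no optimality claim for bounded $\xi$. For independent normal $\varepsilon$ we have found the exponent but not the exact order. Theorem 3 does not decide the case $r=1/2$.

## Appendix

The letters $C$ and $c$ denote positive constants that do not depend on $n$, and $n$ is large. For the upper bounds we absorb the $N(0,\Gamma-rI)$ part of $Z$ into $\xi$, so that $Z\sim N(0,rI)$. Those bounds thus use only $\Gamma\succeq rI$.

**Lemma 1.** *Let $F$ be a Schwartz function on $\mathbb R$ with $\int x^jF(x)\,dx=0$ for $0\le j\le d/2$. Then, for $k\ge1$,*

$$\sup_{t\in\mathbb R^d}\Big|\int e^{-is\cdot t}F\big((\|s\|^2-k^2)/2\big)\,ds\Big|\le C/k .$$

**Proof.** Write $F(x)=\int G(y)e^{ixy}dy$. The Schwartz function $G$ vanishes at $0$ to an order greater than $d/2$. Insert $e^{-\delta\|s\|^2/2}$, evaluate the Gaussian integral in $s$, and let $\delta\downarrow0$. Dominated convergence applies because $|G(y)||y|^{-d/2}$ is integrable. The result is a sum of constant multiples of

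$$\int_0^\infty G_\pm(y)e^{\mp i\Phi(y)}dy,\qquad G_\pm(y)=G(\pm y)y^{-d/2},\qquad \Phi(y)=\frac{k^2}{2}\Big(y+\frac{u^2}{y}\Big),$$

where $u=\|t\|/k$.

Van der Corput's lemma (Stein, 1993, Chapter VIII) bounds the integral of $e^{i\Phi}$ over an interval by $C/\lambda$ if $\Phi'$ is monotone and $|\Phi'|\ge\lambda$, and by $C/\lambda^{1/2}$ if $\Phi''\ge\lambda$. Here $\Phi'$ is monotone, and $|\Phi'|\ge3k^2/8$ outside $[u/2,2u]$. On $[u/2,2u]\cap(0,z]$ we have $\Phi''=k^2u^2/y^3\ge k^2/(4z)$. Hence $|\int_0^ze^{i\Phi}|\le C(1+z^{1/2})/k$, uniformly in $u$. Integration by parts finishes the proof, since $\int_0^\infty|G_\pm'(z)|(1+z^{1/2})\,dz<\infty$. □

Define $b=\Psi*\phi_{1-r}$, $a=\phi_r-b*\phi_1$ and $\Psi_1=\Psi*\phi_1$. With $x=(\|s\|^2-k^2)/2$,

$$\hat a=n^{-r/2}e^{-rx}\{1-H(x)\},\qquad \hat b=n^{(1-r)/2}e^{(1-r)x}H(x),\qquad \hat\Psi_1=H(x)e^{(1-2r)\|s\|^2/2}.$$

Lemma 1 and (2.1) give

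$$\|a\|_\infty+n^{-1/2}\|b\|_\infty\le Cn^{-r/2}/k. \tag{A.1}$$

Integrating the moduli of the Fourier transforms gives $\|\Psi\|_\infty\le Ck^dn^{1-r}$ and

$$e_n:=n^{-1}\|\Psi\|_\infty+n^{-1/2}\|\Psi_1\|_\infty\le Ck^dn^{-\min(r,1/2)}. \tag{A.2}$$

If $r>1/2$, then $\|\Psi_1\|_\infty\le C$ and $e_n\le Cn^{-1/2}$.

**Lemma 2.** *Let $R=X$ or $R=Y-\beta^TX$, and put $h(t)=f(t)E(X^*R^T\mid T=t)$. Uniformly over $\mathcal P_0$,*

$$\big(E\|S(R)-E[f(T)VR^T]\|^2\big)^{1/2}\le C\big(\|a*h\|_\infty+n^{-1/2}\|b*h\|_\infty+e_n\big).$$

**Proof.** Let $h_0$ be the first row of $h$ and $h_1$ the remaining rows. Consider $\Psi(W_1-W_2)(X_1-X_2)R_1^T$. Given $(X_2,\xi_2)$, the vector $W_2-\xi_2$ is standard normal. The conditional expectations given the first and the second observation are therefore, respectively,

$$E[\Psi_1(W_1-\xi_2)(X_1-X_2)\mid X_1,W_1]R_1^T\quad\text{and}\quad(b*h_1)(W_2)-X_2(b*h_0)(W_2). \tag{A.3}$$

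The mean is $E[(\phi_r-a)(T_1-\xi_2)(X_1-X_2)R_1^T]$. Since $E\phi_r(t-\xi)=f(t)$ and $E[X\phi_r(t-\xi)]=f(t)\gamma(t)$, it equals

$$E[f(T)VR^T]-E[(a*h_1)(\xi)-X(a*h_0)(\xi)].$$

In Hoeffding's decomposition, the linear part is controlled by (A.3). The degenerate part has $L_2$ norm at most $Cn^{-1}\|\Psi\|_\infty$, because $X$ is bounded and $E\|R\|^2\le C$. □

For the lower bounds, let $q$ be the probability density on $\mathbb R$ proportional to $\{t^{-1}\sin(t/4)\}^4*\phi_1$. Then $\hat q$ is supported in $[-1,1]$ and $q\asymp(1+|t|)^{-4}$. Put $q_\lambda(t)=\lambda q(\lambda t)$. Let $\mathcal H_\tau$ multiply Fourier transforms by $e^{-\tau s^2/2}$. For $\tau>0$ it is convolution with $\phi_\tau$, and for $\tau<0$ we apply it only to band-limited functions.

**Lemma 3.** *Let $0<\lambda\le\lambda_0$ and $|\tau|\le1$. Suppose that $|F|\le q_\lambda$ and that $\hat F$ is supported in $[-\lambda,\lambda]$. With constants depending only on $\lambda_0$, we have $|F'|\le Cq_\lambda$ and*

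$$|\mathcal H_\tau(Fe^{i\omega t})|\le Ce^{-\tau\omega^2/2+3\lambda|\omega|}q_\lambda,\qquad\omega\in\mathbb R.$$

*Moreover, $\mathcal H_\tau q_\lambda\asymp q_\lambda$ for $0\le\tau\le1$.*

**Proof.** Let $\chi$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. At $s=-\omega+\lambda u$ we may replace the multiplier by $e^{-\tau\omega^2/2}$ times $\chi(u)e^{\tau\omega\lambda u-\tau\lambda^2u^2/2}$. The latter function and its first four derivatives are bounded by $Ce^{3\lambda|\omega|}$. Its inverse Fourier transform is thus bounded by $Ce^{3\lambda|\omega|}q$. Rescaling and using $q*q\le Cq$ proves the displayed bound. The multiplier $u\chi(u)$ gives the bound on $F'$ in the same way. The last claim follows from $c(1+|u|)^{-4}\le q(t-u)/q(t)\le C(1+|u|)^4$. □

**Proof of Theorem 1, upper bound.** The matrix $E[f(T)VR^T]$ equals $B$ for $R=X$ and $0$ for $R=Y-\beta^TX$. We claim that in both cases

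$$\|a*h\|_\infty+n^{-1/2}\|b*h\|_\infty\le C\rho_{n,\theta}. \tag{A.4}$$

For $\theta=0$ this follows from (A.1) and $\|h\|_1\le C$.

Let $\theta>0$. For $R=Y-\beta^TX$ we have $h(t)=E[X^*\phi_r(t-\xi)]g(t)^T$ and $E\|g(T)\|^2\le C$. By Cauchy–Schwarz,

$$\|h(\cdot+u)-h\|_1\le C\|u\|^\theta+CE\Big[\|g(T)\|\,\Big|\frac{\phi_r(Z+u)}{\phi_r(Z)}-1\Big|\Big]\le C\|u\|^\theta+C\big(e^{\|u\|^2/r}-1\big)^{1/2}.$$

Using the bound $2\|h\|_1$ for $\|u\|>1$, we get $\|h(\cdot+u)-h\|_1\le C\|u\|^\theta$ for all $u$. The same holds for $R=X$, where $h(t)=E[X^*X^T\phi_r(t-\xi)]$.

Take a Schwartz function $K$ with integral one and $\hat K$ supported in $\|s\|\le1/2$, and put $K_k=k^dK(k\,\cdot)$. Then

$$\|h-K_k*h\|_1\le Ck^{-\theta},\qquad a*K_k=0,\qquad \|b*K_k\|_\infty\le Ck^dn^{(1-r)/8}.$$

Splitting $h=(h-K_k*h)+K_k*h$ and applying (A.1) to the first part proves (A.4).

By (A.2), $e_n=o(\rho_{n,\theta})$. Lemma 2 shows that the event $\|S(X)-B\|\le\kappa/2$ fails with probability at most $C\rho_{n,\theta}^2$. On this event,

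$$\|\tilde\beta-\beta\|\le\|\hat\beta-\beta\|\le(2/\kappa)\|S(Y-\beta^TX)\|. \tag{A.5}$$

Off it, $\|\tilde\beta-\beta\|\le2M$. A second application of Lemma 2 completes the proof. □

**The laws used in the lower bounds.** It suffices to take $d=p=m=1$. In general, set the other coordinates of $\xi$ and $g$ and the other entries of $\beta$ to zero. Let the other coordinates of $X$ be independent random signs, and those of $\varepsilon$ independent standard normals. These coordinates carry no information, and the eigenvalues of $B$ stay bounded below.

Let $X=\pm1$ with equal probabilities. Take a density $\mu$, put $f=\mathcal H_r\mu$, and let $\Delta$ be band-limited with

$$\int\Delta=0,\qquad|\mathcal H_{-r}\Delta|\le\mu/2. \tag{A.6}$$

For $\sigma=\pm1$, give $\xi$ the conditional density $\mu+\sigma x\mathcal H_{-r}\Delta$ given $X=x$. Then Assumption 2 holds, and $T$ has conditional density $f+\sigma x\Delta$. Also $|\Delta|\le f/2$, so $B\ge\frac34\int f^2$. Correlating $\Delta$ with $g$ to move $\beta$ is a device of Robins *et al.* (2009).

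If two laws for one observation have $\chi^2$ divergence at most $u/n$, the samples have total variation distance at most $(e^u-1)^{1/2}$. When that distance is at most $1/2$, the minimax root mean squared error is at least a constant times the distance between the two parameters (Tsybakov, 2009, Chapter 2).

**Proof of Theorem 1, lower bound.** For a small constant $\delta>0$, take

$$\mu=\tfrac12(q+q_{1/k}),\qquad\Delta(t)=\delta n^{-r/2}q_{1/k}(t)\cos kt,\qquad g(t)=\delta k^{-\theta}\frac{f(t)}{q(t/k)}\cos kt .$$

Lemma 3 with $\lambda=1/k$ and $\omega=\pm k$ gives

$$|\mathcal H_{-r}\Delta|\le C\delta q_{1/k},\qquad|\mathcal H_{1-r}\Delta|\le C\delta n^{-1/2}q_{1/k}.$$

Also $\hat\Delta(0)=0$, so (A.6) holds, and $\int f^2\ge c$.

By Lemma 3, $f(t)/q(t/k)$ and its derivative are bounded uniformly in $k$. Thus $|g|\le C\delta k^{-\theta}$ and $|g'|\le C\delta k^{1-\theta}$, which gives Assumption 4 when $\theta>0$. With $\beta_n=\delta^2\rho_{n,\theta}/2$ we have

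$$g\Delta=\beta_nf\,(1+\cos2kt). \tag{A.7}$$

Let $Y\in\{-1,1\}$ have conditional mean $-\sigma\beta_nX+g(T)$, whose modulus is at most $1/2$. Both laws belong to $\mathcal P_\theta$. By (A.7), the density of $(X,Y,T)$ is

$$\tfrac14(f+\sigma x\Delta)\{1+y(g-\sigma\beta_nx)\}=\tfrac14\big\{f+y(fg-\beta_n\Delta)+\sigma x(\Delta+y\beta_nf\cos2kt)\big\}. \tag{A.8}$$

It is at least $f/16$. The density of $(X,Y,W)$ is obtained by applying $\mathcal H_{1-r}$, so it is at least $c\mu$. Applying Lemma 3 to the two components of $f$ gives

$$|\mathcal H_{1-r}(\beta_nf\cos2kt)|\le C\beta_ne^{-2(1-r)k^2+6k}\mu\le C\delta n^{-1/2}\mu .$$

The two observed densities therefore differ by at most $C\delta n^{-1/2}\mu$, and their $\chi^2$ divergence is at most $C\delta^2/n$. Their parameters differ by $\delta^2\rho_{n,\theta}$. □

**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, fix $\lambda$ so large that $\mu=q_\lambda$ has second moment at most $\min(v,1)$. Put

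$$\Delta=\eta f\cos kt,\qquad\eta=\delta n^{-r/2}e^{-3\lambda k}.$$

Lemma 3 gives (A.6). The variance of $f$ is at most $2$, so $\int f^2$ is bounded below independently of $v$.

Fix an integer $J\ge1$, and write $\langle\cdot\rangle$ for the average over $u\in[0,2\pi]$. Put $z=c_0\eta$ for a small constant $c_0>0$. We first construct a smooth function $\Lambda$ with $\Lambda(u+\pi)=-\Lambda(u)$ and

$$\big\langle(1+\eta\cos u)(\Lambda-z)^j\big\rangle=0,\qquad j=1,3,\dots,2J-1. \tag{$*$}$$

Fix $0<u_1<\dots<u_J<\pi/2$. For small $w\in\mathbb R^J$, define $u_l'$ near $\pi-u_l$ by $\cos u_l+\cos u_l'=w_l$. Let $\psi\ge0$ be a smooth, even, $2\pi$-periodic bump at $0$. Take it so narrow that, for all small $w$, its translates to the points $u_l$ and $u_l'$ have disjoint supports in $(0,\pi)$. Set

$$\Lambda_0(u)=\sum_{l=1}^Jl\{\psi(u-u_l)+\psi(u-u_l')\},\qquad\Lambda(u)=\Lambda_0(u)-\Lambda_0(u-\pi).$$

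For uniform $u$, the distribution of $\Lambda(u)$ is symmetric and does not depend on $w$. For odd $j$, the quantity $\langle(\Lambda-z)^j\rangle$ is therefore $O(z)$ and free of $w$. Since $\psi$ is even and the supports are disjoint,

$$\langle(\Lambda-z)^j\cos u\rangle=\sum_lA_{jl}(z)w_l,\qquad A_{jl}(z)=\big\langle\{(l\psi-z)^j+(l\psi+z)^j\}\cos u\big\rangle .$$

The matrix $A_{jl}(0)=2l^j\langle\psi^j\cos u\rangle$ is a Vandermonde matrix with rescaled rows and columns, so it is invertible. Thus $(*)$ is a linear system with a solution $w=O(z/\eta)=O(c_0)$, which is admissible for small $c_0$. Each derivative of $\Lambda$ is bounded uniformly in $n$.

Put $\nu=n^{-1/(4J)}$ and

$$Y=-\sigma\nu zX+\nu\Lambda(kT)+\varepsilon,\qquad\varepsilon\sim N(0,1).$$

Every derivative of $g=\nu\Lambda(k\,\cdot)$ tends to zero uniformly, so both laws lie in $\mathcal P^*$. Given $X=x$, the density of $(T,Y)$ is $f(t)\Pi_{\sigma x}(kt,y)$, where

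$$\Pi_\pm(u,y)=(1\pm\eta\cos u)\,\phi_1\big(y-\nu\{\Lambda(u)\mp z\}\big)\ge c\,\phi_1(y)e^{-|y|}.$$

Expand $\Pi_+-\Pi_-=\sum_l\pi_l(y)e^{ilu}$. The mean value theorem gives $|\pi_l(y)|\le C\eta\,\phi_1(y)e^{2|y|}$. Shifting $u$ by $\pi$ in $\Pi_-$ gives

$$\pi_0(y)=\big\langle(1+\eta\cos u)\{\phi_1(y-\nu(\Lambda-z))-\phi_1(y+\nu(\Lambda-z))\}\big\rangle .$$

Only odd powers of $\Lambda-z$ occur in the Taylor expansion. By $(*)$, $|\pi_0(y)|\le C\nu^{2J+1}\phi_1(y)e^{2|y|}$.

By Lemma 3, the two conditional densities of $(W,Y)$ differ by at most $\mu\,\phi_1(y)e^{2|y|}$ times

$$C\Big(\nu^{2J+1}+\eta\sum_{l\ne0}e^{-(1-r)l^2k^2/2+3\lambda|l|k}\Big)\le C\delta n^{-1/2}.$$

Each is at least $c\mu\,\phi_1(y)e^{-|y|}$, so the $\chi^2$ divergence is at most $C\delta^2/n$. The parameters differ by $2\nu z=n^{-r/2-1/(4J)-o(1)}$, and $J$ is arbitrary. □

**Proof of Theorem 3.** Let $R=Y-\beta^TX$, so that $\hat h(s)=E[X^*g(T)^Te^{is\cdot T}]$.

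*i.* For polynomial $g$,

$$\hat h(s)=e^{-r\|s\|^2/2}E\big[X^*e^{is\cdot\xi}g(\xi+Z+irs)^T\big].$$

Hence $\|\hat h(s)\|\le C(1+\|s\|)^De^{-r\|s\|^2/2}$, which gives Assumption 5 when $r>1/2$.

Under Assumption 5, the bias of $S(R)$ is at most

$$C\|a*h\|_\infty\le Cn^{-1/2}\int_{\|s\|^2\ge k^2-2}e^{(1-r)\|s\|^2/2}\|\hat h(s)\|\,ds=o(n^{-1/2}).$$

The degenerate part is $O_p(k^dn^{-r})=o_p(n^{-1/2})$. By dominated convergence of the Fourier transforms, $\Psi_1\to\phi_{2r-1}$ and $b*h\to h^*$ uniformly, where $h^*$ has transform $e^{(1-r)\|s\|^2/2}\hat h$. The sum of the projections (A.3), taken at the same observation, therefore converges in $L_2$ to

$$\zeta=\{Xu_0(W)-u_1(W)\}R^T+h_1^*(W)-Xh_0^*(W), \tag{A.9}$$

where $u_0(w)=E\phi_{2r-1}(w-\xi)$ and $u_1(w)=E[X\phi_{2r-1}(w-\xi)]$. Thus

$$n^{1/2}S(R)=n^{-1/2}\sum_i(\zeta_i-E\zeta)+o_p(1).$$

Since $S(X)\to B$ in probability, the central limit theorem gives the result.

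*ii.* Put $Q=\int w_n(s)e^{-(1-r)\|s\|^2/2}\|\hat h(s)\|\,ds$. The formulas for $\hat a$ and $\hat b$ show that

$$|\hat a|+n^{-1/2}|\hat b|\le Cw_ne^{-(1-r)\|s\|^2/2}.$$

So Lemma 2 bounds the $L_2$ norm of $S(R)$ by $C(Q+n^{-1/2})$. It is also at most $C\rho_{n,0}$ by (A.4).

Next,

$$E[X^*Y^Te^{is\cdot W}]=e^{-(1-r)\|s\|^2/2}\hat h(s)+O(e^{-\|s\|^2/2}),$$

and the sample version has $L_2$ error at most $Cn^{-1/2}$ for every $s$. Because $r>1/2$, we have $\int w_n\le C$ and $\int w_ne^{-\|s\|^2/2}\le Cn^{-1/2}$. It follows that $E|\hat Q-Q|\le Cn^{-1/2}$, uniformly over $\mathcal P_0$.

Markov's inequality and (A.5) now give the coverage statement. Under Assumption 5,

$$Q\le n^{-1/2}\int e^{(1-r)\|s\|^2/2}\|\hat h\|=O(n^{-1/2}),$$

which gives the statement on the radius.

*iii.* Take $\mu=q$, $\eta=\delta n^{-r/2}e^{-3k}$, $\Delta=\eta f\cos kt$, $g=\eta\cos kt$ and $\beta_n=\eta^2/2$, with $\delta=1/k$. Then (A.6) and (A.7) hold, and $fg=\Delta$. Let $P_n\in\mathcal P_1$ be the law (A.8) with $\sigma=1$. Under $P_0$, let $X$ and $Y$ be independent random signs, independent of $T\sim f$, so that $\beta=0$ and $g=0$.

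The two densities of $(X,Y,T)$ differ by a combination of $\Delta$ and $\beta_nf\cos2kt$ with bounded coefficients. By Lemma 3, the observed densities differ by at most $C\delta n^{-1/2}q$, while that of $P_0$ is at least $cq$. The total variation distance between the samples therefore tends to zero.

Under $P_0$, the set $\mathcal C_n$ then contains both $0$ and $-\beta_n$ with probability at least $1-2\alpha-o(1)$. This is the argument of Low (1997). Finally, $\beta_n\ge n^{-r}e^{-Ck}$. □

**Proof of Corollary 1.** The constants in the upper bound of Theorem 1 are bounded for $r\in[r_0,\bar r]$. That bound applies to every $r_j\le r$, since the corresponding rescaling of $W$ changes $\kappa$ only by a bounded factor. Hence

$$P\big(\|\tilde\beta_j-\beta\|>\ell_nn^{-r_j/2}\big)\le C/(\ell_n^2\log n).$$

There are $O(\log n)$ such indices. Let $j^*$ be the largest. With probability at least $1-C/\ell_n^2$ none of these events occurs. Then $\hat\jmath\ge j^*$, and

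$$\|\tilde\beta_{\hat\jmath}-\beta\|\le3\ell_nn^{-r_{j^*}/2}\le3e^{1/2}\ell_nn^{-r/2}<5\ell_nn^{-r/2}.\qquad\square$$
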